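# On the Geometric Ergodicity of Gibbs Samplers for Totally Positive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric ergodicity of a Gibbs sampler is usually proved by finding a drift function and disproved by finding a sequence of test functions. We remove the search from both tasks when the target density is multivariate totally positive of order two. In any dimension and for any number of blocks, the deterministic and random scan samplers are geometrically ergodic if and only if a tail dependence coefficient $\tau$, computed from orthant probabilities, is less than one. In that case one explicit drift function serves both versions, and the constants in the total variation bound depend on the target only through $\tau$ and the dimension. The main step is an isoperimetric inequality whose exponent is optimal. The characterization of Tan, Jones and Hobert for a family of discrete bivariate distributions follows, without its regularity assumptions.

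## 1. Introduction

Let $X=(X_1,\dots,X_d)$ be a random vector with distribution $\varpi$, and split its coordinates into $k\ge2$ blocks. Write $X_{[s]}$ for block $s$ and $X_{-s}$ for the remaining coordinates. If each block can be drawn from its conditional distribution given the others, then $\varpi$ can be explored with a Gibbs sampler. The case $k=2$, with blocks of any dimension, is the two-variable sampler used in data augmentation.

The deterministic scan sampler (DGS) fixes an ordering $s_1,\dots,s_k$ of the blocks.

---
One iteration of the DGS:

1. For $j=1,\dots,k$, redraw block $s_j$ given the current values of the other blocks.
---

The random scan sampler (RGS) instead fixes positive probabilities $p_1,\dots,p_k$ that sum to one.

---
One iteration of the RGS:

1. Select $s$ with probability $p_s$.
2. Redraw block $s$ given the current values of the other blocks.
---

The output of either algorithm is used to estimate expectations by averages. Under geometric ergodicity, a finite moment of order greater than two yields a central limit theorem for these averages (Chan and Geyer, 1994), and so justifies the usual standard errors. One would like to read off from $\varpi$ whether this property holds.

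Tan, Jones and Hobert (2013), building on Johnson, Jones and Neath (2013), gave two tools for $k=2$. Under topological conditions, a drift function for the marginal chain makes both samplers geometrically ergodic. A sequence of standardized test functions whose mean conditional variances vanish makes both subgeometric. The functions must be found case by case. With these tools they obtained a necessary and sufficient condition for distributions on a staircase in $\mathbb N^2$, assuming that two limits exist.

Much of the later work compares scans. Qin and Jones (2022) found the exact relation between the two $L^2$ rates when $k=2$. Chlebicka, Łatuszyński and Miasojedow (2025) proved for every $k$ that either all of these samplers have a spectral gap or none does. See also Gaitonde and Mossel (2024), Kwon, Jones and Qin (2026), and Mak and Hobert (2026). Such results transfer a gap between samplers, but do not decide whether there is one.

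Cheeger's inequality (Lawler and Sokal, 1988) does decide this, but it involves every measurable set. The more explicit results known to us concern one-dimensional chains or particular models. They include birth and death chains (Miclo, 1999), stochastically ordered chains on a half-line (Lund and Tweedie, 1996), sufficient conditions for chains built from bivariate copulas (Beare, 2010, 2012), and linear hierarchical models (Papaspiliopoulos and Roberts, 2008).

In this paper we give an explicit criterion for densities that are multivariate totally positive of order two (MTP$_2$). This class contains all the staircase distributions. It also contains every density proportional to
$$\prod_i g_i(x_i)\prod_{i<j}\exp\{-U_{ij}(x_i-x_j)\}$$
with convex $U_{ij}$ and arbitrary $g_i\ge0$, with or without order constraints $x_i<x_j$. Define
$$\tau^+=\sup_{z:\ 0<\Pr(X\ge z)\le1/2}\ \min_{1\le s\le k}\ \Pr\big(X_{[s]}\ge z_{[s]}\ \big|\ X_{-s}\ge z_{-s}\big).\tag{1}$$
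Here inequalities are coordinatewise, $z$ may have infinite entries, and an empty supremum is zero. Define $\tau^-$ by replacing $X$ with $-X$, and put $\tau=\max(\tau^+,\tau^-)$.

Our main result, Theorem 1, says that for an MTP$_2$ target **each DGS and each RGS is geometrically ergodic if and only if $\tau<1$**. In that case the function
$$V(x)=\Pr(X\ge x)^{-1/(4d)}+\Pr(X\le x)^{-1/(4d)}\tag{2}$$
satisfies a multi-step drift condition. Moreover, the total variation distance after $n$ iterations from $x$ is at most $CV(x)t^n$, where $C$ and $t<1$ depend only on $d$, $\tau$ and the selection probabilities. No continuity, Feller or irreducibility assumption is made. Total positivity cannot simply be dropped (Example 5), and our constants deteriorate quickly with $d$.

After fixing notation, we prove sufficiency in Section 3 and necessity in Section 4. Section 5 treats the staircase family and some further examples.

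## 2. Background and Notation

Let $P$ be a Markov kernel with invariant distribution $\varpi$. We call $P$ *geometrically ergodic* if there are $t<1$ and a function $M$, finite $\varpi$-almost everywhere, such that
$$\|P^n(x,\cdot)-\varpi\|_{TV}\le M(x)t^n\qquad\text{for all }x,\ n.$$
Otherwise we call $P$ *subgeometric*. Tan, Jones and Hobert require $M$ to be finite everywhere. Our negative results therefore imply the corresponding statements in their sense, and our positive results do so whenever $V$ is finite.

For a function $f$, $\|f\|$ is the $L^2(\varpi)$ norm. For a kernel, $\|P\|$ is the operator norm on the mean-zero functions in $L^2(\varpi)$. All sets and functions are Borel.

### 2.1. Gibbs samplers

Suppose that $\varpi$ is not a point mass and has a density $\pi:\mathbb R^d\to[0,\infty)$ with respect to a product $\mu=\mu_1\times\dots\times\mu_d$ of $\sigma$-finite measures. The state space is $\mathsf Z=\{\pi>0\}$. So that the conditional densities are defined, we assume that the integral of $\pi$ over any one block is positive and finite at each point of $\mathsf Z$. The function $V$ is finite on all of $\mathsf Z$ when $\mu$ is counting measure, and also when $\mu$ is Lebesgue measure and $\mathsf Z$ is open.

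Let $P_s$ be the kernel that redraws block $s$. It acts on $L^2(\varpi)$ as the orthogonal projection $f\mapsto E[f(X)\mid X_{-s}]$. For a word $w=s_1\cdots s_n$, put $P_w=P_{s_1}\cdots P_{s_n}$. A *sweep* is a word containing each block exactly once. Thus $P_{DGS}=P_w$ for a sweep $w$, and $P_{RGS}=\sum_sp_sP_s$. Define
$$\mathcal E(f)=\sum_{s=1}^k\|f-P_sf\|^2,\qquad \gamma=\inf_{0<\operatorname{Var}f<\infty}\frac{\mathcal E(f)}{\operatorname{Var}f}.$$
Functions of a single coordinate show that $\gamma\le1$.

We need the following standard bound (compare Chlebicka, Łatuszyński and Miasojedow, 2025, Lemma 3.4):
$$\|P_w\|^2\le1-\gamma/k^2\qquad\text{for every sweep }w.\tag{3}$$
To see it, apply the $k$ projections successively to a mean-zero unit vector $f$. The squared increments add up to $\Delta=1-\|P_wf\|^2$, so each iterate is within $(k\Delta)^{1/2}$ of $f$. The range of each $P_s$ contains an iterate. Hence $\gamma\le\mathcal E(f)\le k^2\Delta$.

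### 2.2. Total positivity

Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. The density $\pi$ is MTP$_2$ if
$$\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y)\qquad\text{for all }x,y.\tag{4}$$
This property and the value of $\tau$ are unchanged by the reflection $x\mapsto-x$.

Increasing and decreasing functions on $\mathsf Z$ are defined by the coordinatewise order. A subset of $\mathsf Z$ is *increasing* or *decreasing* if its indicator is, and *monotone* in either case. A probability measure on $\mathsf Z$ is *associated* if any two bounded increasing functions have nonnegative covariance. Under such a measure, an intersection of increasing sets has probability at least the product of their probabilities. The same holds for decreasing sets.

We use the four functions theorem (Ahlswede and Daykin, 1978; Karlin and Rinott, 1980, Theorem 2.1). If nonnegative functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\int f_1\int f_2\le\int f_3\int f_4$ with respect to any product of $\sigma$-finite measures. Under (4) it has three consequences.

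- **(T1)** Each $P_s(x,\cdot)$ is associated. So is $\varpi$ conditioned on any product of intervals having positive probability.
- **(T2)** If $f$ is increasing and either bounded or nonnegative, then $P_sf(x)\le P_sf(y)$ for all $x,y\in\mathsf Z$ with $x_{-s}\le y_{-s}$.
- **(T3)** For $l\le u$, with infinite entries allowed,
$$\Pr(l\le X\le u)\ge\prod_{i=1}^d\prod_{j=1}^d\Pr(X_i\le u_i,\ X_j\ge l_j).$$

For (T1), take nonnegative increasing $f,g$ and use $f\pi,\ g\pi,\ fg\pi,\ \pi$, restricted to the set in question. For (T2), take $f\ge0$ and use $(f\pi)(\cdot,x_{-s})$, $\pi(\cdot,y_{-s})$, $(f\pi)(\cdot,y_{-s})$, $\pi(\cdot,x_{-s})$.

For (T3), multiply $\pi$ by indicators of boxes. This shows that each of $[l\vee l',u\vee u']$ and $[l\wedge l',u\wedge u']$ has probability at least $\varpi[l,u]\,\varpi[l',u']$. Now combine the boxes $\{x_i\le u_i,\ x_j\ge l_j\}$ by $\vee$ over $j$, and then by $\wedge$ over $i$.

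Finally, write
$$O(z)=\{x\in\mathsf Z:x\ge z\},\qquad O_s(z)=\{x\in\mathsf Z:x_{-s}\ge z_{-s}\}.$$
We call these sets *upper orthants*, and define lower orthants by reflection. The conditional probability in (1) equals $\varpi(O(z))/\varpi(O_s(z))$.

## 3. Conditions for Geometric Ergodicity

Throughout this section $\pi$ is MTP$_2$. We show that $\tau<1$ implies $\gamma>0$, and then convert this into drift and minorization conditions. These are used through the following result.

**(R)** (Rosenthal, 1995, Theorem 12.) Let $Q$ be a kernel with invariant distribution $\varpi$. Suppose that $QW\le\lambda W+L$ for a finite function $W\ge0$ and constants $\lambda\in(0,1)$ and $L<\infty$. Suppose also that there are $\epsilon>0$, a probability measure $\nu$ and $R>2L/(1-\lambda)$ such that $Q(x,\cdot)\ge\epsilon\nu$ whenever $W(x)\le R$. Then
$$\|Q^n(x,\cdot)-\varpi\|_{TV}\le C(1+W(x))t^n,$$
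where $C<\infty$ and $t<1$ depend only on $\lambda,L,R,\epsilon$.

### 3.1. From orthants to the spectral gap

Define the conductance of monotone sets by
$$h=\inf\left\{\frac{\mathcal E(1_U)}{\varpi(U)}:\ U\text{ monotone},\ 0<\varpi(U)\le\tfrac12\right\}.$$
The first lemma combines two classical ideas. The slowest modes of a monotone chain can be taken monotone (Keilson and Kester, 1977), and the proof of Cheeger's inequality uses only level sets.

**Lemma 1.** *We have $h^2/(2k)\le\gamma\le2h$.*

*Proof.* The upper bound follows by testing with indicators.

For the lower bound, let $\bar P=k^{-1}\sum_sP_s$. On mean-zero functions this operator is self-adjoint and nonnegative, with norm $1-\gamma/k>0$. Centered indicators of upper orthants span a dense subspace. Hence there are such functions $f_0$ whose spectral measures reach arbitrarily close to $1-\gamma/k$. The Rayleigh quotients of $\bar P^nf_0$ converge to the top of the support of the spectral measure, and these functions are increasing by (T2). The infimum defining $\gamma$ may therefore be restricted to bounded increasing functions.

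Let $f$ be such a function, let $c$ be a median of $f$, and let $g$ be $(f-c)_+$ or $(c-f)_+$. For $r\ge0$, the set $\{g^2>r\}$ is monotone and has probability at most $1/2$. If $(X,X')$ is a stationary step of $\bar P$, then $\mathcal E(g)=\frac k2E[g(X)-g(X')]^2$. Integrating over $r$ and then using Cauchy–Schwarz gives
$$\frac{2h}k\|g\|^2\le E|g^2(X)-g^2(X')|\le2\|g\|\sqrt{2\mathcal E(g)/k}.$$
Thus $\mathcal E(g)\ge h^2\|g\|^2/(2k)$. The two choices of $g$ have energies whose sum is at most $\mathcal E(f)$, and squared norms whose sum is at least $\operatorname{Var}f$. ∎

The next lemma is the main step. It extracts a single orthant from a collection of nearly equal increasing events. Let $m\le d-1$ be the number of coordinates outside a smallest block.

**Lemma 2.** *Let $E_1,\dots,E_k\subseteq\mathsf Z$ satisfy $O_s(x)\subseteq E_s$ for every $x\in E_s$. Put $A=\bigcup_sE_s$ and $B=\bigcap_sE_s$. If $0<\varepsilon<1$ and*
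$$\varpi(B)>(1-\varepsilon^m)\,\varpi(A),$$
*then there is $q\in\mathbb R^d$ such that $O(q)\subseteq B$, $\varpi(O(q))>0$, and*
$$\varpi(O(q))\ge(1-\varepsilon)^d\,\varpi(O_s(q))\qquad\text{for every }s.$$

*Proof.* We first approximate $B$ by finitely many orthants. Let $N$ be the set of $y\in B$ for which $\varpi(B\cap\{x\le y\})=0$. We claim that $N$ is null.

Suppose not, and replace each $\mu_i$ by an equivalent probability measure. Approximating $N$ by finite disjoint unions of measurable rectangles, we find a rectangle $R$ with $\mu(N\mid R)>1-2^{-d-1}$. Two independent draws $x,y$ from $\mu(\cdot\mid R)$ satisfy $x\le y$ with probability at least $2^{-d}$. So with positive probability they satisfy $x\le y$ and both lie in $N$. Since $\pi>0$ on $N$, Fubini's theorem contradicts the definition of $N$.

Now draw $x^1,x^2,\dots$ independently from $\varpi(\cdot\mid B)$. Each $y\in B\setminus N$ almost surely belongs to some $O(x^l)$. By Fubini's theorem, there are finitely many points $x^1,\dots,x^n\in B$ such that $B_0=\bigcup_{l\le n}O(x^l)$ satisfies
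$$\varpi(B_0)>(1-\varepsilon^m)\,\varpi(A).$$

As in a Vitali covering argument, list the $kn$ orthants $O_s(x^l)$ as $R_1,R_2,\dots$ in order of nonincreasing probability. Put $D_i=R_i\setminus\bigcup_{j<i}R_j$. These disjoint sets lie in $A$ and cover $B_0$, so for some $i$,
$$\varpi(D_i\cap B_0)>(1-\varepsilon^m)\,\varpi(D_i).\tag{5}$$
In particular $\varpi(R_i)>0$. For each coordinate $j$, choose a quantile $q_j$ with
$$\Pr(X_j\le q_j\mid R_i)\ge\varepsilon,\qquad\Pr(X_j\ge q_j\mid R_i)\ge1-\varepsilon.$$
By (T1), $\varpi(\cdot\mid R_i)$ is associated, and therefore
$$\varpi(O(q))\ge(1-\varepsilon)^d\,\varpi(R_i)>0.\tag{6}$$

Fix a block $s$. The set $D_i$ is the intersection of $R_i$ with a decreasing set. The event $\{x_{-s}\le q_{-s}\}$ imposes at most $m$ decreasing conditions. A second use of association gives
$$\varpi(D_i\cap\{x_{-s}\le q_{-s}\})\ge\varepsilon^m\,\varpi(D_i).$$
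By (5), there is a point $x\in D_i\cap B_0$ with $x_{-s}\le q_{-s}$.

Choose $l$ with $x\ge x^l$, and let $i'$ be the position of $O_s(x^l)$ in our list. Since $x\in R_{i'}\cap D_i$, we have $i'\ge i$. Since $q_{-s}\ge x^l_{-s}$, we also have
$$O_s(q)\subseteq R_{i'}\subseteq E_s.$$
Thus $\varpi(O_s(q))\le\varpi(R_i)$ and $O(q)\subseteq E_s$. This holds for every $s$, and (6) completes the proof. ∎

**Proposition 1.** *For every MTP$_2$ target,*
$$\frac12\left(\frac{1-\tau}d\right)^m\le h\le k(1-\tau).\tag{7}$$
*Consequently,*
$$\frac1{8k}\left(\frac{1-\tau}d\right)^{2m}\le\gamma\le2k(1-\tau).\tag{8}$$

*Proof.* Let $O=O(z)$ have probability in $(0,1/2]$. The function $P_s1_O$ has mean $\varpi(O)$ and vanishes outside $O_s(z)$. By Cauchy–Schwarz,
$$\|1_O-P_s1_O\|^2=\varpi(O)-\|P_s1_O\|^2\le\varpi(O)\left(1-\frac{\varpi(O)}{\varpi(O_s(z))}\right).$$
The same holds for lower orthants. Since $\varpi$ is not a point mass, some orthant has probability in $(0,1/2]$. The upper bound in (7) follows.

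For the lower bound, let $U$ be monotone with $0<\varpi(U)\le1/2$, and write $\mathcal E(1_U)=\phi\,\varpi(U)$. We may assume that $\phi<1/2$ and, by reflection, that $U$ is increasing. Put $g_s=P_s1_U$ and $E_s=\{g_s>1/2\}$. By (T2), the sets $E_s$ satisfy the inclusion hypothesis of Lemma 2, and their complements satisfy its reflection. Moreover,
$$\varpi(U\triangle E_s)=E\min(g_s,1-g_s)\le2E[g_s(1-g_s)]=2\|1_U-g_s\|^2.$$
Thus $G=\bigcup_s(U\triangle E_s)$ has probability at most $2\phi\,\varpi(U)$.

Let $B=\bigcap_sE_s$, $B'=\bigcap_sE_s^c$ and $H=\mathsf Z\setminus(B\cup B')$. Then $H\subseteq G$, $B\supseteq U\setminus G$ and $B'\supseteq U^c\setminus G$. Both $B$ and $B'$ have probability at least $(1-2\phi)\varpi(U)$, so
$$\frac{\varpi(B)}{\varpi(B\cup H)}\ge1-2\phi,\qquad\frac{\varpi(B')}{\varpi(B'\cup H)}\ge1-2\phi.$$
Note that $B\cup H=\bigcup_sE_s$ and $B'\cup H=\bigcup_sE_s^c$.

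One of $B,B'$ has probability at most $1/2$. Apply Lemma 2 or its reflection to that set, with any $\varepsilon<1$ satisfying $\varepsilon^m>2\phi$. We obtain $\tau\ge(1-\varepsilon)^d\ge1-d\varepsilon$. Letting $\varepsilon\downarrow(2\phi)^{1/m}$ proves (7), and Lemma 1 gives (8). ∎

Example 4 shows that the exponent $m$ in (7) is optimal for every choice of blocks. We do not claim that the exponent $2m$ in (8) is optimal.

### 3.2. Drift and minorization

Put $\theta=1/(4d)$, and recall $V$ from (2).

**Lemma 3.** *The function $V$ is $\varpi$-integrable. For every word $w$ and every $x\in\mathsf Z$ with $V(x)<\infty$,*
$$P_wV(x)\le2\|P_w\|^{2\theta}\,V(x)+4.$$

*Proof.* Let $\xi$ be any associated probability measure on $\mathsf Z$, and put $G_j(r)=\xi\{y:y_j\ge r\}$. Association gives $\xi(O(y))\ge\prod_jG_j(y_j)$. Under $\xi$, each $G_j(y_j)$ is stochastically at least as large as a uniform variable on $(0,1)$. By Hölder's inequality,
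$$\int\xi(O(y))^{-2\theta}\,\xi(dy)\le\int_0^1u^{-2d\theta}\,du=2.\tag{9}$$
Write $V_+(y)=\varpi(O(y))^{-\theta}$. Taking $\xi=\varpi$ shows that $V_+$ is integrable.

Now let $\xi_0=\varpi(\cdot\mid O(x))$ and $\xi=\xi_0P_w$. For any probability measure $\zeta$,
$$\operatorname{Cov}_{\zeta P_s}(f,g)=\int\operatorname{Cov}_{P_s(y,\cdot)}(f,g)\,\zeta(dy)+\operatorname{Cov}_\zeta(P_sf,P_sg).$$
So each update preserves association, by (T1) and (T2). Hence (9) applies to $\xi$.

The density $\varphi=d\xi/d\varpi$ is obtained by applying the adjoint of $P_w$ to $1_{O(x)}/\varpi(O(x))$. It therefore satisfies
$$\|\varphi\|^2\le1+\|P_w\|^2/\varpi(O(x)).$$
Cauchy–Schwarz gives $\xi(O(y))^2\le\|\varphi\|^2\varpi(O(y))$, and so
$$V_+(y)\le\|\varphi\|^{2\theta}\,\xi(O(y))^{-2\theta}.$$
The function $P_wV_+$ is increasing, and $\xi_0$ is carried by points above $x$. Hence
$$P_wV_+(x)\le\int V_+\,d\xi\le2\|\varphi\|^{2\theta}\le2+2\|P_w\|^{2\theta}V_+(x).$$
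The other term of $V$ is handled by reflection. ∎

For general chains, a spectral gap gives no quantitative control of minorization constants. Here it does.

**Lemma 4.** *Suppose $0<\gamma_0\le\gamma$, and put $\kappa=(\gamma_0/20)^{d^2}$. There are a box $D=\mathsf Z\cap[l,u]$ with $\varpi(D)\ge\kappa$ and a probability measure $\nu$ such that*
$$P_w(x,\cdot)\ge\kappa^{2k}\,\nu\qquad\text{for every }x\in D\text{ and every sweep }w.$$

*Proof.* Let $\eta=\gamma_0/20\le1/20$. Let $l_i\le u_i$ be quantiles of $X_i$ of orders $\frac12-\eta$ and $\frac12+\eta$. We first show that
$$\Pr(X_i\le l_i,\ X_j\ge u_j)\ge\eta\qquad\text{if }i,j\text{ lie in different blocks}.\tag{10}$$
Put $G=\{X_j\ge u_j\}$ and $H=\{X_i>l_i\}$. Then $\varpi(G)\ge\frac12-\eta$ and $\varpi(H)\le\frac12+\eta$. If $\varpi(G\setminus H)<\eta$, it follows that $\varpi(G\triangle H)<4\eta$ and $|\varpi(G)-\frac12|\le2\eta$. Only the block containing $j$ contributes to $\mathcal E(1_G)$, and $1_H$ does not depend on that block. Hence
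$$0.24\,\gamma_0\le\gamma\operatorname{Var}1_G\le\mathcal E(1_G)\le\|1_G-1_H\|^2<0.2\,\gamma_0.$$
This contradiction proves (10).

Call a block *low* if $x_i\le l_i$ for all its coordinates, *middle* if $l_i\le x_i\le u_i$ for all of them, and *high* if $x_i\ge u_i$ for all of them. These cases may overlap. Assigning one of the three labels to each block specifies a box.

Apply (T3) to any such box. A factor involving two different blocks is at least $\eta$, by (10). A factor within one block is at least $\frac12-\eta$ if the block is low or high, and at least $2\eta$ if it is middle. So each of these boxes has probability at least $\kappa$. Let $D$ be the one in which all blocks are middle.

Fix $x\in D$ and a block $s$. Let $v$ be a middle value and $v'$ a low value of this block, and let $y$ be a value of the other blocks in which all are low. Since $v'\le v$ and $y\le x_{-s}$, inequality (4) gives
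$$\pi(v,x_{-s})\,\pi(v',y)\ge\pi(v,y)\,\pi(v',x_{-s}).$$
Let $g_s(v)$ be the integral of $\pi(v,y)$ over these $y$. Integrate the inequality over $v'$ and $y$, bound the resulting probability on the left by one, and divide by the normalizing constant of the conditional density. For middle $v$ we obtain
$$\pi(v\mid x_{-s})\ge g_s(v)\,P_s(x,\{\text{block }s\text{ low}\}).$$

By (T2), the last factor can only decrease when $x$ is replaced by a point whose other blocks are all high. Integrating over such points shows that it is at least
$$\varpi(\text{block }s\text{ low, all others high})\ge\kappa.$$
The integral of $g_s$ over the middle values is
$$\varpi(\text{block }s\text{ middle, all others low})\ge\kappa.$$
Thus the law of the redrawn block dominates $\kappa^2\nu_s$, where $\nu_s$ is a probability measure on the middle values that does not depend on $x$. A draw from $\nu_s$ leaves the state in $D$, so the bound can be applied to the blocks in turn. This proves the lemma with $\nu=\nu_1\times\dots\times\nu_k$. ∎

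**Proposition 2.** *Suppose $\tau<1$, and let $P$ be a DGS or RGS kernel. There are $N\in\mathbb N$, $C<\infty$ and $t<1$, depending only on $d$, $\tau$ and the selection probabilities, such that*
$$P^NV(x)\le\tfrac12V(x)+4\qquad\text{and}\qquad\|P^n(x,\cdot)-\varpi\|_{TV}\le CV(x)t^n$$
*for all $x\in\mathsf Z$ and all $n$.*

*Proof.* We work on $\{V<\infty\}$, which is absorbing and has full probability by Lemma 3. Elsewhere there is nothing to prove. By (8), we may take
$$\gamma_0=\frac1{8d}\left(\frac{1-\tau}d\right)^{2d}$$
in Lemma 4.

For the DGS, put $K=P$ and $p_*=1$. For the RGS, put $K=P^k$ and $p_*=p_1\cdots p_k$. In both cases $K$ is a mixture of kernels $P_w$ in which some sweep has weight $p_*$. By (3), the mean of $\|P_w\|^{2\theta}$ in this mixture is at most
$$\lambda=1-p_*+p_*(1-\gamma_0/d^2)^\theta<1.$$
Since $2\theta\le1$, we also have $\|K\|\le\lambda$. Lemma 3 and submultiplicativity of the norm give
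$$K^nV\le2\lambda^nV+4.\tag{11}$$

Let $U$ be an increasing set. By (T2) and Cauchy–Schwarz,
$$K^n(x,U)\le\frac1{\varpi(O(x))}\int_{O(x)}K^n1_U\,d\varpi\le\varpi(U)+\lambda^n\varpi(O(x))^{-1/2}.$$
Averaging instead over the lower orthant at $x$ gives the corresponding lower bound. Hence
$$|K^n(x,U)-\varpi(U)|\le\lambda^nV(x)^{2d}.$$
The box $D$ of Lemma 4 is the difference of the nested increasing sets $O(l)$ and $O(l)\setminus D$. Therefore
$$K^n(x,D)\ge\kappa-2\lambda^nV(x)^{2d}.$$

Choose $n$ so that $2\lambda^n20^{2d}\le\kappa/2$, and let $Q=K^{n+1}$. By (11), $QV\le V/2+4$. By Lemma 4,
$$Q(x,\cdot)\ge\tfrac12\,p_*\kappa^{2d+1}\,\nu\qquad\text{whenever }V(x)\le20.$$
Since $20>2\cdot4/(1-\frac12)$, result (R) applies to $Q$. The bound for $P$ follows because $V\ge1$ and total variation distance to $\varpi$ does not increase with time. ∎

## 4. Conditions for Subgeometric Convergence

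For two blocks, $\gamma=0$ rules out geometric ergodicity of the DGS because its marginal chains are reversible. That argument is unavailable for more blocks, so we work with exit times instead. The following general fact is needed.

**(G)** (Roberts and Rosenthal, 1997, Proposition 2.1.) If $P$ is geometrically ergodic, there are a $\varpi$-integrable function $W\ge1$ and constants $R<\infty$ and $r<1$ such that
$$|P^nf-E_\varpi f|\le Rr^nW\quad\text{almost everywhere, whenever }|f|\le W.$$

The irreducibility and aperiodicity assumed in that reference hold after restricting $P$ to an absorbing set of full probability on which it converges.

The next lemma and proposition do not use total positivity. The proof of the lemma is the change of measure familiar from lower bounds in large deviations.

**Lemma 5.** *Let $O=O(z)$ have positive probability, and put $\alpha=\min_s\varpi(O)/\varpi(O_s(z))$. Start from $\varpi$ and update any fixed sequence of $n$ blocks. The probability that all $n+1$ states lie in $O$ is at least $\varpi(O)\alpha^n$. The same holds for lower orthants.*

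*Proof.* Let $\varpi_O=\varpi(\cdot\mid O)$ and $g_s=P_s1_O$. The function $g_s$ is positive almost everywhere on $O$ and vanishes outside $O_s(z)$. Conditioning on $X_{-s}$ gives
$$\int g_s^{-1}\,d\varpi_O=\frac{\varpi(g_s>0)}{\varpi(O)}\le\alpha^{-1}.$$
By Jensen's inequality, $\int\log g_s\,d\varpi_O\ge\log\alpha$.

The kernel $P_s(x,dy)1_O(y)/g_s(x)$ is the Gibbs update for $\varpi_O$. Let $Y_0,\dots,Y_n$ start from $\varpi_O$ and follow these kernels in the given order $s_1,\dots,s_n$. Every $Y_j$ has law $\varpi_O$. The probability in the statement equals
$$\varpi(O)\,E\prod_{j=1}^ng_{s_j}(Y_{j-1})\ \ge\ \varpi(O)\exp\Big\{\sum_{j=1}^n\int\log g_{s_j}\,d\varpi_O\Big\}\ \ge\ \varpi(O)\alpha^n,$$
where the first inequality is again Jensen's. ∎

**Proposition 3.** *If $\tau=1$, then every DGS and every RGS is subgeometric.*

*Proof.* Suppose that one of these kernels, $P$, is geometrically ergodic. Take $W,R,r$ from (G), and put $c=1/(4E_\varpi W)$ and $W'=1+cW$. Choose $n$ with $(1+c)Rr^n\le3c/4$. For every set $O$ with $\varpi(O)\le1/2$,
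$$P^n(1_OW')\le\tfrac12+\tfrac14+(1+c)Rr^nW\le\tfrac34W'\qquad\text{almost everywhere.}$$
Iterating, we find that the stationary chain lies in $O$ at all the times $n,2n,\dots,jn$ with probability at most $\frac54(\frac34)^j$.

Now let $O$ be an orthant with probability in $(0,1/2]$. The first $jn$ iterations involve at most $kjn$ updates. By Lemma 5, applied conditionally on the selected blocks in the case of the RGS,
$$\varpi(O)\,\alpha^{kjn}\le\tfrac54\left(\tfrac34\right)^j.$$
Letting $j\to\infty$ gives $\alpha\le(3/4)^{1/(kn)}$. Since $n$ does not depend on the orthant, $\tau<1$. ∎

Propositions 1, 2 and 3, together with the integrability of $V$, give our main result.

**Theorem 1.** *Suppose that $\pi$ is MTP$_2$, and let $P$ be the kernel of any DGS or any RGS. The following statements are equivalent.*

- *(a) $\tau<1$.*
- *(b) $\gamma>0$.*
- *(c) $P$ is geometrically ergodic.*
- *(d) There are $C<\infty$ and $t<1$ such that, for all $x\in\mathsf Z$ and all $n$,*
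$$\|P^n(x,\cdot)-\varpi\|_{TV}\le C\left\{\Pr(X\ge x)^{-1/(4d)}+\Pr(X\le x)^{-1/(4d)}\right\}t^n.$$

*When they hold, $P^NV\le V/2+4$ for some $N$. The constants $N$, $C$ and $t$ can be chosen to depend only on $d$, $\tau$ and the selection probabilities.*

## 5. A Discrete Family and Other Examples

We begin with the family studied by Tan, Jones and Hobert (2013). Here $d=k=2$, and $\varpi$ puts mass $a_i>0$ on $(i,i)$ and mass $b_i>0$ on $(i+1,i)$, for $i\ge1$. Let $T_i=\sum_{j>i}(a_j+b_j)$.

**Corollary 1.** *For every member of this family, the DGS and the RGS are each geometrically ergodic if and only if*
$$\sup_{i\ge1}\left\{\frac{T_i}{a_i}+\frac{T_i}{b_i}+\frac{b_i}{a_i}\right\}<\infty.\tag{12}$$

*Proof.* The support is totally ordered, so (4) holds. List its points in increasing order, with masses $c_{2i-1}=a_i$ and $c_{2i}=b_i$, and let $R_n=\sum_{j\ge n}c_j$.

The event $\{X_2\ge i\}$ consists of the points from position $2i-1$ onward, and $\{X_1\ge i+1\}$ of those from position $2i$ onward. Thus $\tau^+$ is the supremum of $R_{n+1}/R_n$ over those $n$ with $R_{n+1}\le1/2$. Similarly, $\tau^-$ is the supremum of $(1-R_{n+1})/(1-R_{n+2})$ over the finitely many $n$ with $1-R_{n+1}\le1/2$. In particular $\tau^-<1$.

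Since $R_n=c_n+R_{n+1}$, we have $\tau<1$ exactly when $\sup_nR_{n+1}/c_n<\infty$. Separating odd and even $n$ gives (12). ∎

Thus the three conditions for subgeometric convergence in Lemma 4 of Tan, Jones and Hobert exhaust all cases. Their characterization assumed that $a_i/a_{i-1}$ and $a_i/b_i$ have limits. For this family the marginal chain is a birth and death chain, so (12) can also be derived from the Hardy inequalities of Miclo (1999).

We end with five examples. The first three apply the criterion, and the last two show its limits.

**Example 1.** Let $a_i=b_i$ equal $c\,2^{-i}$ for even $i$ and $4c\,2^{-i}$ for odd $i$. The ratio of the upward to the downward transition probability of the $X_1$-chain is $a_i/a_{i-1}$, which equals $2$ infinitely often. The sufficient conditions that Tan, Jones and Hobert give for this family therefore fail. However, (12) holds, so both samplers are geometrically ergodic.

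**Example 2.** Let $d=k=2$, and let $\pi$ be an MTP$_2$ Lebesgue density for which $\mathsf Z$ is an open rectangle. Let $H$ be its copula. Both samplers are geometrically ergodic exactly when the two classical tail dependence coefficients, taken as upper limits, are less than one:
$$\limsup_{u\downarrow0}\frac{H(u,u)}u<1,\qquad\limsup_{u\uparrow1}\frac{1-2u+H(u,u)}{1-u}<1.$$

Indeed, $\Delta(u)=u-H(u,u)$ is continuous and positive on $(0,1)$. The displayed conditions therefore say that $\Delta(u)/\min(u,1-u)$ is bounded away from zero. If it is not, orthants on the diagonal of the copula give $\tau=1$. Conversely, suppose that $u\ge v$ and $(1-\varepsilon)u\le H(u,v)\le1/2$ with $\varepsilon\le1/4$. Then $u\le2/3$ and $\Delta(u)\le\varepsilon u\le2\varepsilon\min(u,1-u)$. Upper orthants are handled by reflection.

**Example 3.** Let $\Theta>0$ satisfy $E\Theta^d<\infty$, and put $\psi(r)=Ee^{-r\Theta}$. Given $\Theta$, let $X_1,\dots,X_d$ be independent exponential variables with rate $\Theta$. The density of $X$ on $(0,\infty)^d$ is $E[\Theta^de^{-\Theta\sum_ix_i}]$. It is a log-convex function of $\sum_ix_i$, and hence is MTP$_2$. We claim that, for any choice of blocks, each sampler is geometrically ergodic exactly when
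$$\limsup_{r\to\infty}\frac{\psi(2r)}{\psi(r)}<1.\tag{13}$$

Suppose that coordinate $i$ is in block $s$, and that $j$ coordinates lie outside this block. Log-convexity gives, for $z_i\ge0$,
$$\Pr(X_i>z_i\mid X_{-s})\ge\frac{E[\Theta^je^{-z_i\Theta}]}{E\Theta^j}.$$
So all the ratios for a sequence of lower orthants can approach one only if every $z_i\to\infty$. The probabilities of those orthants would then tend to one. Hence $\tau^-<1$.

For upper orthants we may take $z\ge0$, and then $\Pr(X\ge z)=\psi(\sum_iz_i)$. For a given total, the minimum in (1) is largest when the block sums of $z$ are equal. Hence
$$\tau^+=\sup_{r:\ \psi(r)\le1/2}\frac{\psi(r)}{\psi((1-1/k)r)}.$$
This ratio is continuous and less than one, so only its behavior at infinity matters. Since $g=-\log\psi$ is increasing and concave, the increments $g(cr)-g(r)$ for any two fixed values of $c>1$ are comparable uniformly in $r$. This proves the claim.

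In particular, the samplers for $\pi(x)\propto(1+\sum_ix_i)^{-d-\beta}$ are geometrically ergodic for every $\beta>0$. If $\psi$ is slowly varying at infinity, they are subgeometric. Beare (2012) gave related sufficient conditions for bivariate Archimedean copulas, under regular variation.

**Example 4.** Fix the blocks, with block 1 a smallest one, and let $0<\varepsilon<1$. Put $\varepsilon_j=\varepsilon^m$ for $j$ in block 1, and $\varepsilon_j=\varepsilon$ otherwise. On $\{0,1\}^d$, give the origin weight $2^d$ and every other point $x$ weight $\prod_{j:x_j=0}\varepsilon_j$. This is a product weight raised at the least element, so the normalized density is MTP$_2$.

The origin has probability greater than $1/2$, so $\tau^-=0$. Consider an upper orthant with probability in $(0,1/2]$. If it constrains only block 1, then its ratio for that block is at most $1/2$. Otherwise it forces $x_j=1$ for some $j$ outside block 1. Changing this coordinate to zero multiplies each weight by at least $\varepsilon$, so the ratio for the block containing $j$ is at most $1/(1+\varepsilon)$. Hence $1-\tau\ge\varepsilon/2$.

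On the other hand, an update of block $s$ can leave $U=\{x\ne0\}$ only when $x_{-s}=0$. Each such point of $U$ has weight at most $\varepsilon^m$, while $U$ has total weight at least one. Thus $h\le k2^d\varepsilon^m$. Letting $\varepsilon\to0$ shows that the exponent $m$ in (7) cannot be lowered, even if the constant is changed.

**Example 5.** Take a staircase distribution that violates (12), and replace $X_2$ by $-X_2$. Both samplers remain subgeometric. Every orthant is now the intersection of an initial and a final segment of the staircase. If it has probability $q\in(0,1/2]$, then the two segments cover the support, so one of them has probability at least $(1+q)/2$. Hence $\tau\le2/3$. The implication from (a) to (c) in Theorem 1 therefore fails without total positivity.
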